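# Multiplicative Updates Beat the Pure Price of Anarchy in Symmetric Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos showed that multiplicative-weights learning leads to pure equilibria in almost every congestion game. For total cost this brings no worst-case gain, because pure equilibria already attain the price of anarchy. We show that in symmetric congestion games the algorithm, run from its usual uniform start, also avoids the worst pure equilibria.

We bound the cost of the equilibrium selected in continuous time by a linear program that depends only on the class of cost functions. The bound is exact whenever it is below the price of anarchy. For affine costs the worst-case ratio is $(7+2\sqrt7)/6\approx2.049$ instead of $5/2$. For polynomials of degree $d$ it is below the price of anarchy for every $d$, and by a factor $\mathrm e^{d-o(d)}$ for large $d$.

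For polynomial costs the guarantee also holds for the discrete algorithm with sampled actions, after polynomially many rounds. On the way, play comes within a factor $B_{d+1}+\epsilon$ of the optimum, where $B_{d+1}$ is a Bell number. Beating $B_{d+1}$ in symmetric games is NP-hard.

**Keywords:** multiplicative weights, congestion games, equilibrium selection, price of anarchy.

## 1. INTRODUCTION

The price of anarchy judges a game by its worst equilibrium, whether or not players would ever find it. Kleinberg, Piliouras and Tardos [16] proposed to judge it by the outcome of a standard learning algorithm, the multiplicative-weights rule Hedge [14]. They proved that Hedge avoids mixed equilibria in almost every congestion game. For the makespan of load-balancing games this is a large gain.

For total cost, the most studied objective, it is no gain in the worst case. Pure equilibria can be as bad as arbitrary no-regret play [24], even in symmetric games [5, 7]. With affine costs, for example, both ratios are $5/2$. The bad equilibria can moreover be made strict, and then they attract all nearby trajectories. No local stability criterion can therefore exclude them.

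**Our question.** Hedge does not start at an arbitrary point: each player begins with the uniform distribution. How bad is the worst equilibrium that it reaches from there? We call this ratio the *price of learning*.

In unrestricted games it equals the price of anarchy, for an uninteresting reason. If each player's strategy in a bad strict equilibrium is listed many times, the uniform start is already next to that equilibrium. This is impossible when the players share a strategy set, as users with a common origin and destination do. We therefore study symmetric games, and games whose players fall into large classes.

**Our results.** For each class $\mathcal C$ of cost functions we define a number $\gamma(\mathcal C)$ by adding one family of constraints to the linear program for the price of anarchy $\pi(\mathcal C)$. We write $\gamma_d$ and $\pi_d$ for polynomials of degree $d$ with nonnegative coefficients.

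1. The price of learning in symmetric games is at most $\gamma(\mathcal C)$ (Theorem 3.4). It equals $\gamma(\mathcal C)$ whenever $\gamma(\mathcal C)<\pi(\mathcal C)$ (Theorem 4.1).
2. We have $\gamma_1=(7+2\sqrt7)/6$, $\gamma_d<\pi_d$ for every $d$, and $\gamma_d\sim dB_d\le \mathrm e^{-d+o(d)}\pi_d$ (Theorems 6.1 and 6.2).
3. With several classes of at least $r$ players each, the ratio is at most $\gamma_d+O_d(1/r)$ (Theorem 3.5).
4. Hedge with sampled actions and a polynomially small learning rate has average cost within $\gamma_d+\epsilon$ of optimal at all times after polynomially many rounds. At the end of its first phase the ratio is at most $B_{d+1}+\epsilon$ (Theorem 5.1). Achieving $B_{d+1}-\epsilon$ is NP-hard (Theorem 5.3).

So selfish learners, with no taxes or coordination, pass through outcomes that match the best guarantee of any polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

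| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Price of anarchy $\pi_d$ [2, 7] | 2.5 | 9.58 | 41.5 | 267.6 | 1514 | 12345 |
| Price of learning $\gamma_d$ | 2.049 | ≤ 8.5 | ≤ 27 | ≤ 97.7 | ≤ 395.5 | ≤ 1764 |
| Hardness threshold $B_{d+1}$ | 2 | 5 | 15 | 52 | 203 | 877 |

The bounds on $\gamma_d$ for $2\le d\le6$ are simple estimates that we have not optimized. The matching lower bound is proved for the continuous-time process only. The time bound is polynomial, for fixed $d$ and $\epsilon$, in the number of players, the number of strategies and the range of costs.

**Our techniques.** In [16] the benefit of learning comes from the breaking of symmetry. We use what happens before it breaks. On symmetric mixed profiles the potential is convex, so the players first approach its global minimum over those profiles. This minimum is no larger than the potential of an optimal solution whose loads are replaced by Poisson variables. The potential never rises afterwards, and the worst equilibria lie above this level.

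For the lower bound we lay a nearly flat path from the uniform profile to a bad equilibrium. The Loomis–Whitney inequality shows that mixed strategies cannot leave the path without raising the potential.

In discrete time we must show that sampling noise does not break the symmetry too early. In Hellinger distance, asymmetry grows at a rate bounded by a multiple of one player's current cost. The regret bound controls the integral of that cost, so noise is amplified only polynomially.

**Related work.** The price of anarchy for total cost was determined in [2, 7, 24], and for symmetric games in [5, 7]. Panageas and Piliouras [22] weight equilibria by their basins of attraction and evaluate this average in load-balancing and coordination games. Piliouras, Gemp, Liu and Marris [23] show that the bad equilibria of the canonical tight examples are unstable. Our bounds cover every symmetric game with costs in a given class. Noisy best response selects potential minimizers in the long run [4], but by Theorem 5.3 it cannot be expected to do so quickly in general.

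The Bell number is known as the guarantee of randomized rounding [19] and of designed taxes [6, 21]. Paccagnan and Gairing [21] proved it optimal for general congestion games, and our hardness proof adapts their reduction. Poisson limits of congestion games are studied in [9]. Combining a potential inequality with the equilibrium inequality is the method of [8] for the price of stability.

Convexity of the potential on symmetric profiles is standard. Symmetry among Hedge players is used in [17], in a feedback model that preserves it forever. Last-iterate convergence in symmetric congestion games is studied in [20]. Hedge can need exponential time to approach equilibrium in potential games [3], and our time bound concerns cost rather than convergence.

## 2. MODEL AND PRELIMINARIES

**Congestion games.** Each of $n\ge2$ players picks a set of edges from a finite list. In a profile $S$, edge $e$ has load $k_e(S)$ and costs each of its users $c_e(k_e(S))$. The total cost and Rosenthal's potential are
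$$C(S)=\sum_e k_e(S)\,c_e(k_e(S)),\qquad \Phi(S)=\sum_e\phi_e(k_e(S)),\qquad \phi_e(k)=\sum_{j=1}^kc_e(j),$$
where $0\cdot c_e(0)=0$. A unilateral move changes $\Phi$ by the change in the mover's cost. Let $S^*$ minimize $C$, and assume $\mathrm{OPT}=C(S^*)>0$. The game is *symmetric* if all players have the same list of $K\ge2$ strategies.

For a mixed profile $p$, let $C(p)$ and $\Psi(p)$ be the expectations of $C$ and $\Phi$. Let $c_{iR}(p)$ be the expected cost of strategy $R$ to player $i$, and put $\bar c_i=\sum_Rp_{iR}c_{iR}$ and $p_i(e)=\sum_{R\ni e}p_{iR}$.

A *cost class* $\mathcal C$ is a set of nonnegative nondecreasing functions of at most exponential growth. We require it to be closed under positive scaling and to contain the constant $1$ and the identity $\mathrm{id}$. The class $\mathcal P_d$ consists of the polynomials of degree at most $d$ with nonnegative coefficients.

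**Hedge and the replicator dynamic.** In round $t$ the players independently sample a profile $S^t$ from $p^t$. Player $i$ sees the cost $C^t_{iR}$ that each $R$ would have had against $S^t_{-i}$, and sets $p^{t+1}_{iR}\propto p^t_{iR}\exp(-\eta_tC^t_{iR})$. The continuous-time limit is
$$\dot p_{iR}=p_{iR}(\bar c_i-c_{iR}).\tag{1}$$
Along (1) the potential $\Psi$ is nonincreasing [16, Theorem 3.2]. Integrating (1) from an interior start gives the regret bound
$$\int_0^T(\bar c_i-c_{iR})\,dt\le\ln(1/p_{iR}(0)).\tag{2}$$

In the coordinates $q_{iR}=\sqrt{p_{iR}}$ (see [1]), equation (1) becomes $\dot q=V(q)$ with $V(q)_{iR}=\frac12q_{iR}(\bar c_i-c_{iR})$. This is the gradient flow of a polynomial on a product of spheres, so every trajectory converges by Łojasiewicz's theorem [18]. By (2), the limit of an interior trajectory is a Nash equilibrium.

From almost every start the limit is *weakly stable*: each player stays indifferent among the strategies in its support when any one other player switches to a pure strategy in that player's support ([16, Theorem 3.9]; see also [22, Theorem 4.5]).

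The *price of learning* of a game is the infimum of all $\rho$ such that, from almost every start in some neighborhood of the uniform profile, the limit of (1) costs at most $\rho\,\mathrm{OPT}$. The perturbation of the start stands in for sampling noise, which Section 5 treats directly.

**Poisson loads.** For a cost function $c$ put
$$\tilde\phi(\lambda)=\mathbb E\,\phi(\mathrm{Poi}(\lambda)),\qquad\tilde c(\lambda)=\mathbb E\,c(1+\mathrm{Poi}(\lambda)).$$
Then $\tilde\phi'=\tilde c$, and $\tilde\phi$ is convex. A sum $W$ of independent Bernoulli variables with mean $\lambda$ is dominated by $\mathrm{Poi}(\lambda)$ in convex order. Since $\phi$ is convex,
$$\mathbb E\,\phi(W)\le\tilde\phi(\lambda).\tag{3}$$
For a game, let $\tilde\Psi^*$ be the minimum of $\sum_e\tilde\phi_e(\lambda_e)$ over the convex hull of the load vectors. This hull is the set of expected load vectors of mixed profiles.

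If $c\in\mathcal P_d$, then $c(1+W)$ is a nonnegative combination of the falling factorials $(W)_j$ with $j\le d$. Their means equal $\lambda^j$ for a Poisson variable and are at most $\lambda^j$ for a Bernoulli sum. Hence $\mathbb E\,c(1+W)\le\tilde c(\lambda)$, and $\tilde c$ is a polynomial with nonnegative coefficients and the same degree as $c$.

Let $Q(v)=\mathbb E(1+\mathrm{Poi}(v))^d$ and $A_d=(d+1)\int_0^1Q$. The Bell numbers are $B_j=\mathbb E\,\mathrm{Poi}(1)^j$, so $Q(1)=B_{d+1}$. Checking one monomial at a time gives, for $c\in\mathcal P_d$ and $y\ge1$,
$$\tilde c(yv)\le c(y)Q(v),\qquad (d+1)\tilde\phi(y)\le A_d\,y\,c(y).\tag{4}$$

**Load tables.** A *table* is a finite list of rows $(c_e,x_e,y_e)$, with $c_e\in\mathcal C$ and integers $x_e,y_e\ge0$. Think of $x$ as the equilibrium load and $y$ as the optimal load. Put $C_x=\sum x_ec_e(x_e)$ and $C_y=\sum y_ec_e(y_e)$, and require $C_y>0$. The *ratio* of the table is $C_x/C_y$. Consider the constraints
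$$\sum x_ec_e(x_e)\le\sum y_ec_e(x_e+1),\tag{N}$$
$$\sum\phi_e(x_e)\le g(\theta):=\sum\tilde\phi_e\big((1-\theta)y_e+\theta x_e\big)\quad\text{for all }\theta\in[0,1].\tag{P}$$
Let $\pi(\mathcal C)$ be the supremum of the ratio under (N). This is the pure price of anarchy, in general and in symmetric games [24, 5]. We define $\gamma(\mathcal C)$ as the supremum under (N) and (P) together.

## 3. THE CONTINUOUS-TIME PROCESS

**The symmetric trajectory.** In a symmetric game, let all players start from the same interior distribution $u$. Put $h=\ln(1/\min_Ru_R)$, which is $\ln K$ for the uniform start. By uniqueness, the solution $p(t)$ of (1) stays symmetric.

**LEMMA 3.1.** *For every $T>0$, $\ \frac1T\int_0^T\Psi(p(t))\,dt\le\tilde\Psi^*+nh/T$.*

PROOF. For a distribution $r$ on strategies, let $\psi(r)=\Psi(r,\dots,r)=\sum_e\mathbb E\,\phi_e(\mathrm{Bin}(n,r(e)))$. Each $\phi_e$ is convex, so $\psi$ is convex, and $\partial\psi/\partial r_R=nc_{1R}$. Therefore
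$$\Psi(p(t))-\psi(r)\le n\sum_Rr_R\big(\bar c_1(p(t))-c_{1R}(p(t))\big).$$
By (2), the right side has integral at most $nh$. Every expected load vector has the form $(nr(e))_e$, so $\min_r\psi(r)\le\tilde\Psi^*$ by (3). □

**LEMMA 3.2.** *For costs in $\mathcal P_d$, $\ \frac1T\int_0^TC(p(t))\,dt\le B_{d+1}\mathrm{OPT}+O_d(nh/T)$.*

PROOF. The Touchard polynomial $vQ(v)=\mathbb E\,\mathrm{Poi}(v)^{d+1}$ has only real zeros [15], so $Q$ is log-concave on $[0,\infty)$. Define $\mu\in(0,1)$ by $\mu/(1-\mu)=Q'(1)/Q(1)$. Then $(1-\mu v)Q(v)$ is log-concave on $[0,1/\mu)$ and stationary at $v=1$. Its maximum is therefore $(1-\mu)B_{d+1}$.

At a symmetric profile put $\lambda_e=np_1(e)$, $y_e=k_e(S^*)$ and $g_e=\mathbb E\,c_e(1+\mathrm{Bin}(n-1,p_1(e)))\le\tilde c_e(\lambda_e)$. We claim that
$$(y_e-\mu\lambda_e)g_e\le(1-\mu)B_{d+1}\,y_ec_e(y_e).$$
This is trivial if $y_e\le\mu\lambda_e$. Otherwise $y_e\geq1$, and it follows from (4) with $v=\lambda_e/y_e$. Summing over edges gives
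$$\sum_ic_{iS_i^*}(p)\le\mu C(p)+(1-\mu)B_{d+1}\mathrm{OPT}.$$
Now integrate and apply (2) with $R=S_i^*$. □

**After the symmetry breaks.** The cost may rise once the players separate, but the potential cannot. The next lemma, valid in any congestion game with costs in $\mathcal C$, turns low potential and low regret into low cost.

**LEMMA 3.3.** *Let $\mathcal D$ be a distribution on pure profiles with $\mathbb E_{\mathcal D}\Phi\le\tilde\Psi^*+\epsilon\,\mathrm{OPT}$. Suppose the expected gains of the players $i$ from switching unilaterally to $S_i^*$ sum to at most $\epsilon\,\mathrm{OPT}$. Then $\mathbb E_{\mathcal D}C\le(1+2\epsilon)\gamma(\mathcal C)\,\mathrm{OPT}$.*

PROOF. Form a table with a row $(\mathcal D(S)c_e,\,k_e(S),\,k_e(S^*))$ for each edge $e$ and each $S$ in the support. A deviating player pays at most $c_e(k_e(S)+1)$ on $e$, so (N) holds up to an error $\epsilon\,\mathrm{OPT}$. Each vector $(1-\theta)k(S^*)+\theta k(S)$ lies in the hull of the load vectors. Hence $g(\theta)\ge\tilde\Psi^*$, and (P) holds up to the same error.

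Append the row $(2\epsilon\,\mathrm{OPT}\cdot\mathrm{id},1,1)$. It has slack $2\epsilon\,\mathrm{OPT}$ in (N) and $\epsilon\,\mathrm{OPT}$ in (P). The new table satisfies both constraints, with $C_x\ge\mathbb E_{\mathcal D}C$ and $C_y=(1+2\epsilon)\mathrm{OPT}$. □

**THEOREM 3.4.** *Consider a symmetric game with costs in $\mathcal C$, and let $\epsilon>0$. Every symmetric interior profile has a neighborhood from which all trajectories of (1) converge to Nash equilibria of cost at most $(1+2\epsilon)\gamma(\mathcal C)\,\mathrm{OPT}$. In particular, the price of learning is at most $\gamma(\mathcal C)$.*

PROOF. By Lemma 3.1, the symmetric trajectory has $\Psi<\tilde\Psi^*+\epsilon\,\mathrm{OPT}$ at some finite time. By continuity, so does every trajectory that starts close enough to it. The limit of such a trajectory is a Nash equilibrium and satisfies the same inequality. Apply Lemma 3.3 to the limit. □

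**Several classes of players.** Full symmetry is not needed.

**THEOREM 3.5.** *Let the costs lie in $\mathcal P_d$. Suppose the players form classes of size at least $r>d$, and the members of each class share a strategy set and an interior starting distribution. From every start near this one, the limit of (1) costs at most $(\gamma_d+O_d(1/r))\,\mathrm{OPT}$.*

PROOF. The unperturbed trajectory converges to an equilibrium $p$ that is symmetric within classes. Its expected loads $\lambda_e$ satisfy $p_i(e)\le\lambda_e/r$. The load $W$ put on $e$ by the players other than $i$ therefore has $\mathbb E(W)_j\ge\lambda_e^j\prod_{l=1}^j(1-l/r)$ for $j\le d$. With $\vartheta=(1-d/r)^d$ we get
$$\vartheta\,\tilde c_e(\lambda_e)\le\mathbb E\,c_e(1+W)\le\tilde c_e(\lambda_e).$$
Let the load vector $z$ attain $\tilde\Psi^*$. Summing the equilibrium conditions gives $\vartheta\sum\lambda_e\tilde c_e(\lambda_e)\le\sum z_e\tilde c_e(\lambda_e)$. By (3) and convexity,
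$$\Psi(p)\le\sum\tilde\phi_e(\lambda_e)\le\sum\tilde\phi_e(z_e/\vartheta)\le\vartheta^{-d-1}\tilde\Psi^*.$$
By (4), $\tilde\Psi^*\le A_d\mathrm{OPT}$. So $\Psi(p)\le\tilde\Psi^*+O_d(1/r)\mathrm{OPT}$, and we finish as in Theorem 3.4. □

## 4. WORST-CASE GAMES

Theorem 3.4 uses only two properties of the limit: it is an equilibrium and it has low potential. This section shows that nothing is lost by ignoring the rest of the trajectory.

**THEOREM 4.1.** *Suppose $\gamma(\mathcal C)<\pi(\mathcal C)$, and let $\gamma'<\gamma(\mathcal C)$. There is a symmetric game with costs in $\mathcal C$ in which, from almost every start in a neighborhood of the uniform profile, (1) converges to a pure equilibrium of cost greater than $\gamma'\,\mathrm{OPT}$.*

**Preparing the table.** We first make (P) tight and the equilibrium conditions strict.

**LEMMA 4.2.** *There are a table of ratio greater than $\gamma'$ and reals $\lambda_e\ge0$ such that*

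*(a) $\sum\phi_e(x_e)=\sum\tilde\phi_e(\lambda_e)$;*

*(b) $\sum\lambda_e\tilde c_e(\lambda_e)$ is less than both $\sum x_e\tilde c_e(\lambda_e)$ and $\sum y_e\tilde c_e(\lambda_e)$;*

*(c) $\sum x_ec_e(x_e)$ is less than both $\sum\lambda_ec_e(x_e+1)$ and $\sum y_ec_e(x_e+1)$.*

*For some $\epsilon>0$ the table contains a "linear row" $(2\epsilon\,\mathrm{id},1,2)$ with $\lambda=1$ and a "constant row" $(\epsilon,1,0)$ with $\lambda=0$.*

PROOF. Take a table satisfying (N) and (P) with ratio above $\gamma'$. Take a second satisfying (N) with ratio above $\gamma(\mathcal C)$, which must violate (P). Concatenate them with costs scaled by $1-t$ and $t$. The result satisfies (N) and has ratio above $\gamma'$. By continuity, some $t$ gives $\min_\theta g(\theta)=\sum\phi_e(x_e)$.

Let $\lambda=(1-\theta)y+\theta x$ for a minimizing $\theta$. Then (a) holds. The weak form of (b) is the first-order condition at $\theta$, and the weak form of (c) follows from (N) and monotonicity of the costs.

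Now append the two special rows, with $\epsilon$ small. They add $3\epsilon$ to each side of (a). They add $4\epsilon,5\epsilon,8\epsilon$ to the three sums in (b), and $3\epsilon,4\epsilon,8\epsilon$ to the three sums in (c). □

**The base game.** A *random edge* with cost $c$ is specified by a random set of strategies that contain it. It stands for one ordinary edge per outcome, with $c$ scaled by the probability of that outcome.

The base game has $n$ players and strategies $X_1,\dots,X_n$, $Y_1,\dots,Y_n$ and $Z_1,\dots,Z_N$, where $N\ge n$ is arbitrary. Each row $e$ gives a random edge with cost $c_e$. It lies in a uniformly random set of $x_e$ of the $X$'s, in a uniformly random set of $y_e$ of the $Y$'s, and in each $Z$ with probability $\lambda_e/n$, all independently.

Let $\mathcal X$ be the set of profiles that use $n$ distinct $X$'s, and $\mathcal Z$ the set of those that use $n$ distinct $Z$'s. We call these sets *plateaus*. The potential is constant on each, with values
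$$f_X=\sum\phi_e(x_e),\qquad f_Z=\sum\mathbb E\,\phi_e(\mathrm{Bin}(n,\lambda_e/n)).$$
Profiles in $\mathcal X$ cost $C_x$, and $(Y_1,\dots,Y_n)$ costs $C_y$.

Multiply individual costs by $n$ and let $n\to\infty$.

- In $\mathcal X$, a player's own cost and its costs of moving to a $Z$ or a $Y$ tend to the three sums in (c).
- In $\mathcal Z$, a player's own cost and its costs of moving to an $X$ or a $Y$ tend to the three sums in (b).
- In either plateau, copying another player's strategy costs at least as much as staying, in every row. In the linear row it costs at least $\epsilon$ more.

By (a), $f_Z-f_X\to0$. Add $f_Z-f_X-\beta$ to the cost of the constant row, where $\beta\geq0$. Only the $X$'s use that row, so afterwards
$$f_X=f_Z-\beta.$$
Fix a large $n$ and a small $\beta_0>0$. For all $\beta\le\beta_0$, the constant row has positive cost and $C_x/C_y>\gamma'$. Moreover, every unilateral move out of a plateau raises the potential by at least some $s>0$, and the potential is at most some $F$. Neither $s$ nor $F$ depends on $N$ or $\beta$.

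**LEMMA 4.3.** *Let $\nu=(s/(F+s))^{n-1}$. If a mixed profile of the base game gives probability at least $1-\nu$ to a plateau of potential $f$, then its expected potential is at least $f$.*

PROOF. Let $\alpha\le\nu$ be the probability of missing the plateau. Let $I$ be the set of profiles that differ from every plateau profile in at least two players, and let $I_{-i}$ be its projection forgetting player $i$. A profile with $S_{-i}\in I_{-i}$ misses the plateau, so $\Pr(I_{-i})\le\alpha$. The Loomis–Whitney inequality for product measures [13] gives
$$\Pr(I)^{n-1}\le\prod_i\Pr(I_{-i})\le\alpha^n.$$
Outside the plateau and $I$, the potential is at least $f+s$. On $I$ it is nonnegative. Its expectation is thus at least $f+s\alpha-(f+s)\alpha^{n/(n-1)}\ge f$. □

**The full game.** We now join the two plateaus by a path. The construction has positive parameters $w,\kappa,\beta$ and integers $L\ge2n$ and $M$, to be chosen in this order.

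There are *labels* $1,\dots,L$. Each label $a\le n$ is carried by $M$ strategies, and each label $a>n$ by one. There are also $n$ unlabeled strategies $O_1,\dots,O_n$. The edges are of two kinds.

*Layers.* For $m=1,\dots,L$, layer $m$ is a copy of the base game with costs divided by $L$. The base game has one strategy $Z_R$ for each labeled strategy $R$. If $R$ has label $a$, then in layer $m$ it acts as $X_a$ (index modulo $n$) when $m\le a$, and as $Z_R$ when $m>a$. Strategy $O_j$ acts as $Y_j$ in every layer.

*The wall.* This is a random edge with cost $w\cdot\mathrm{id}$. Mark integers independently with probability $1/2$. Call a label $a$ *chosen* if it is marked and no other integer at distance less than $n$ is marked. This has probability $\chi=2^{1-2n}$. A strategy with chosen label $a$ contains the edge surely if $a>n$, and independently with probability $\kappa$ if $a\le n$. No other strategy contains it.

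The potential of the wall is $w\sum_i\Pr(S_i\text{ contains it})+\sum_{i<j}J(S_i,S_j)$, where $J(R,R')=w\Pr(\text{both contain it})$. Add private constant edges that bring each term of the first sum up to $w$ for labeled strategies and $2w$ for the $O_j$. The potential outside the layers is then $nw+H(S)$, where
$$H(S)=w\cdot\#\{i:S_i\text{ is unlabeled}\}+\sum_{i<j}J(S_i,S_j).$$
For strategies $R,R'$ with labels $a,a'$:

- $J=0$ if $0<|a-a'|<n$;
- $J=w\chi\kappa^2$ if $a=a'$ and $R\ne R'$;
- $J\ge\delta:=w\chi^2\kappa$ if $R=R'$ or $|a-a'|\ge n$. In the second case at most one of the labels is at most $n$.

Call a profile *good* if the players use distinct labeled strategies whose labels differ pairwise by less than $n$, and *bad* otherwise. Then $H\ge0$ always, and $H\ge\delta$ on bad profiles.

**LEMMA 4.4.** *If a mixed profile gives probability exactly $\nu/3$ to bad profiles, then*
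$$\Psi\ge f_X+nw+\delta\nu/3-5nF/L.$$

PROOF. Let $a_i$ be the label of player $i$, counting unlabeled strategies as $0$. Let $a^*$ be a median of $a_1$. The events $\{a_1\le a^*,\,a_2\ge a^*+n\}$ and $\{a_1\ge a^*,\,a_2\le a^*-n\}$ are disjoint and contain only bad profiles. By independence, $\Pr(|a_2-a^*|\ge n)\le2\nu/3$. So with probability at least $1-\nu$ the profile is good and $|a_i-a^*|<2n$ for all $i$.

On this event every layer $m\ge a^*+2n$ is in $\mathcal Z$. Every layer with $n<m\le a^*-2n$ is in $\mathcal X$, because if such a layer exists, the labels exceed $n$ and so are $n$ consecutive integers. These two ranges omit at most $5n$ layers. By Lemma 4.3, each layer in them contributes at least $f_X/L$. Finally, $\mathbb E H\ge\delta\nu/3$. □

**LEMMA 4.5.** *Suppose $2nF/L<w\chi\kappa^2$. Every good profile has a strictly improving move, unless its labels are $L-n+1,\dots,L$.*

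PROOF. Suppose two players share a label. That label is at most $n$, so all labels lie in an interval of $n$ consecutive integers within $[1,2n-1]$. Some label in the interval is unused. Moving one of the two players there lowers $H$ by at least $w\chi\kappa^2$. Layers $m\ge2n$ stay in $\mathcal Z$, and the others change the potential by at most $2nF/L$. The move is therefore improving.

Otherwise the labels are $l+1,\dots,l+n$ for some $l$, and $H=0$. Let $f(j)$ be the base potential when $j$ players use distinct $X$'s and the rest use distinct $Z$'s. The layers contribute
$$\frac1L\Big(l\,f_X+\sum_{j=1}^nf(j)+(L-l-n)f_Z\Big).$$
If $l+n<L$, the player with label $l+1$ can move to label $l+n+1$. This replaces $l$ by $l+1$ and lowers the potential by $\beta/L$. □

PROOF OF THEOREM 4.1. Choose $w$ so that $C_x/(C_y+3nw)>\gamma'$ for all $\beta\le\beta_0$. Choose $\kappa\le1$ so that $n^2w\chi\kappa^2\le\delta\nu/12$, which is possible because $\delta$ is linear in $\kappa$. Let $\beta=\min(\beta_0,\delta\nu/12)$. Choose $L$ so large that Lemma 4.5 applies, $6nF/L\le\delta\nu/12$, and $(1-n/L)C_x/(C_y+3nw)>\gamma'$.

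As $M\to\infty$, the uniform profile $u$ picks distinct strategies with labels at most $n$ with probability tending to $1$. Such profiles are good, and their layers $m>n$ are in $\mathcal Z$. The potential is bounded independently of $M$, so
$$\Psi(u)\le f_Z+\frac{nF}L+nw+n^2w\chi\kappa^2+o(1)\le f_X+nw+\frac{\delta\nu}4-\frac{5nF}L+o(1).$$
Fix $M$ so that $\Psi(u)$ is strictly below the bound of Lemma 4.4 and $u$ gives bad profiles probability less than $\nu/3$. Both statements hold on a neighborhood of $u$. Since $\Psi$ never rises, a trajectory from this neighborhood never gives bad profiles probability $\nu/3$ or more.

It remains to exclude mixed limits, for which we use a simple form of the genericity argument of [16]. Give each strategy $R$ a further private constant cost $b_R\in(0,w)$, so small that all the strict inequalities above survive. Suppose $p$ is weakly stable and player $i$ mixes between $R$ and $R'$. Let $P$ be the polynomial $c_{iR}-c_{iR'}$ of the unperturbed game. Indifference gives $P(p)=b_{R'}-b_R$. Weak stability makes $p$ a critical point of $P$ on the face spanned by the supports of $p$.

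A polynomial has finitely many critical values, and there are finitely many choices of face, $i$, $R$ and $R'$. So we can choose $b$ with all differences avoiding these values. Every weakly stable equilibrium is then pure.

From almost every start near $u$, the limit is now a pure equilibrium, and it is good. By Lemma 4.5 its labels are $L-n+1,\dots,L$. At least $L-n$ layers are in $\mathcal X$, so it costs at least $(1-n/L)C_x$. The profile $(O_1,\dots,O_n)$ costs at most $C_y+3nw$. □

## 5. THE DISCRETE-TIME PROCESS

We turn to Hedge itself, with sampled actions and no added noise. Consider a symmetric game with costs in $\mathcal P_d$, scaled so that a player's cost always lies in $[0,1]$. Let $\omega=\mathrm{OPT}/n$. The players start uniformly and use common deterministic rates $\eta_t\ge0$. Put
$$\tau_T=\sum_{t<T}\eta_t,\qquad \overline C_T=\frac1{\tau_T}\sum_{t<T}\eta_t\,C(S^t).$$

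**THEOREM 5.1.** *For every $d\ge1$ and $\epsilon\in(0,1)$, the following holds for all sufficiently large constants $a=a(d,\epsilon)$. Let $\sigma=(\omega/(nK))^a$ and $\tau^*=\ln K/(\epsilon\omega)$, and suppose $\sum_t\eta_t^2\le\sigma^2$. Then with probability at least $1-4\sigma$:*

*(i) $\overline C_{T_1}\le(B_{d+1}+O_d(\epsilon))\,\mathrm{OPT}$, where $T_1$ is the first $T$ with $\tau_T\ge\tau^*$;*

*(ii) $\overline C_T\le(\gamma_d+O_d(\epsilon))\,\mathrm{OPT}$ for all $T\ge T_1$.*

For any horizon $T\ge(\tau^*/\sigma)^2$ one may use the constant rate $\sigma/\sqrt T$ up to that horizon, and the averages are then unweighted. With no horizon one may use $\eta_t=\frac\sigma2(t+1)^{-2/3}$. In both cases a number of rounds polynomial in $n$, $K$ and $1/\omega$ suffices.

**The growth of asymmetry.** The main estimate bounds how fast (1) can move a point away from the symmetric trajectory. The norm is Euclidean, in the square-root coordinates of Section 2.

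**LEMMA 5.2.** *Let $p=q^2$ be any mixed profile, and let $p'=z^2$ be a symmetric one in which each player has expected cost $\bar c'$. With $D=\|q-z\|$,*
$$\langle q-z,\,V(q)-V(z)\rangle\le2^d\big(\bar c'+2n^{3/2}D\big)D^2.$$

PROOF. Primes denote values at $p'$. Let $\Delta_i=p_i-p'_i$ and $\ell=\sum_i\|\Delta_i\|_1\le2\sqrt nD$. Using $\langle q,V(q)\rangle=\langle z,V(z)\rangle=0$ and $2qz=p+p'-(q-z)^2$, we obtain
$$4\langle q-z,V(q)-V(z)\rangle=-\sum_{i,R}\Delta_{iR}(c_{iR}-c'_R)+\sum_{i,R}(q_{iR}-z_{iR})^2(\bar c_i-c_{iR}+\bar c'-c'_R).$$
Costs are nonnegative and $\bar c_i\le\bar c'+\ell$, so the last sum is at most $(2\bar c'+\ell)D^2$.

For the first term, let $m_e=\mathbb E[c_e(2+W_e)-c_e(1+W_e)]\ge0$, where $W_e\sim\mathrm{Bin}(n-2,p'_1(e))$. The function $c_{iR}$ is multi-affine with values in $[0,1]$. Hence $c_{iR}-c'_R$ differs from its linear part $\sum_{e\in R}m_e\sum_{j\ne i}\Delta_j(e)$ by at most $\ell^2$. The first term is therefore at most
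$$\sum_em_e\Big[\sum_i\Delta_i(e)^2-\Big(\sum_i\Delta_i(e)\Big)^2\Big]+\ell^3\le\sum_{i,e}m_e\Delta_i(e)^2+\ell^3.$$
By Cauchy–Schwarz, $\Delta_i(e)^2\le2\|q_i-z_i\|^2(p_i(e)+p'_i(e))$. Since $c_e(k+1)\le2^dc_e(k)$, we have $\sum_{e\in R}m_e\le(2^d-1)c'_R$. These give
$$\sum_{i,e}m_e\Delta_i(e)^2\le2(2^d-1)(2\bar c'+\ell)D^2.$$
The total is at most $2^{d+1}(2\bar c'+\ell)D^2+\ell^3$. Divide by $4$ and use $\ell\le2\sqrt nD$. □

PROOF OF THEOREM 5.1. Assume $T_1$ exists, and note that $\tau_{T_1}\le2\tau^*$. Call a quantity *negligible* if it is at most $(nK/\omega)^b\sigma^{1/4}$, where $b$ depends only on $d$ and $\epsilon$. By taking $a$ large, we can make such quantities smaller than any fixed power of $\omega/(nK)$.

*Noise.* Let $\widehat C_i^t=\sum_Rp_{iR}^tC_{iR}^t$. Consider the following four quantities in round $t$:

- the vector with entries $\frac12q^t_{iR}(\widehat C^t_i-C^t_{iR})$, whose conditional mean is $V(q^t)$;
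- $G_t=\sum_i\mathrm{Cov}_{R\sim p_i^t}(c_{iR}(p^t),C^t_{iR})$, whose conditional mean is a sum of variances;
- $\sum_i(\widehat C_i^t-C^t_{iS_i^*})$, whose conditional mean is $C(p^t)-\sum_ic_{iS_i^*}(p^t)$;
- $C(S^t)$, whose conditional mean is $C(p^t)$.

Center each one, multiply by $\eta_t$ and sum over $t$. This gives four martingales with increments of norm at most $2n\eta_t$. By Doob's maximal inequality, with probability at least $1-4\sigma$ all four have norm at most $2n\sqrt\sigma$ at all times. We work on this event.

*Tracking the symmetric trajectory.* Expanding the update gives
$$q^{t+1}_{iR}=q^t_{iR}\big(1+\tfrac12\eta_t(\widehat C_i^t-C^t_{iR})+O(\eta_t^2)\big).$$
Put $q(\tau)=q^t$ for $\tau\in[\tau_t,\tau_{t+1})$, and $v(\tau)=q^0+\int_0^\tau V(q(\tau'))\,d\tau'$. Then $\|v(\tau)-q(\tau)\|\le\zeta$ for all $\tau$, where $\zeta=O(n\sqrt\sigma)$.

Let $z(\tau)$ solve $\dot z=V(z)$ from the uniform start, let $\bar c'(\tau)$ be a player's cost along it, and let $E=\|v-z\|$. Recall that $\|V\|\le\sqrt n/2$. As long as $2n^{3/2}(E+\zeta)\le1/\tau^*$, Lemma 5.2 gives, for almost every $\tau$,
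$$\frac{d}{d\tau}E^2\le2^{d+2}\big(\bar c'(\tau)+1/\tau^*\big)(E^2+\zeta^2)+2\zeta\sqrt n.$$
By Lemma 3.2,
$$\int_0^{2\tau^*}\bar c'\,d\tau\le2B_{d+1}\omega\tau^*+O_d(\ln K)=O_d(\ln K/\epsilon).$$
Gronwall's inequality now gives $E^2\le K^{O_d(1/\epsilon)}(\zeta^2+4\zeta\sqrt n\,\tau^*)$ for $\tau\le\tau_{T_1}$. So $E$ is negligible. Since $E$ is continuous, for large $a$ the proviso never fails before $\tau_{T_1}$.

Both $C$ and $\Psi$ are $2n^{3/2}$-Lipschitz in $q$. Also $n\ln K/\tau^*=\epsilon\,\mathrm{OPT}$. Part (i) follows from Lemma 3.2 and the fourth martingale. Likewise, by Lemma 3.1, the weighted average of $\Psi(p^t)$ over $t<T_1$ exceeds $\tilde\Psi^*+\epsilon\,\mathrm{OPT}$ by at most a negligible amount.

*Later rounds.* Taylor expansion gives $\Psi(p^{t+1})-\Psi(p^t)=-\eta_tG_t+O(n^3\eta_t^2)$. The conditional mean of $G_t$ is nonnegative. By the second martingale, $\Psi(p^t)$ therefore never exceeds an earlier value by more than a negligible amount. Consequently, for every $T\ge T_1$, the mixture $\mathcal D$ of the profiles $p^t$, $t<T$, with weights $\eta_t/\tau_T$ satisfies $\mathbb E_{\mathcal D}\Phi\le\tilde\Psi^*+2\epsilon\,\mathrm{OPT}$.

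The update also satisfies $\ln(p^{t+1}_{iR}/p^t_{iR})\ge\eta_t(\widehat C_i^t-C^t_{iR})-\eta_t^2$. Summing gives $\sum_{t<T}\eta_t(\widehat C_i^t-C^t_{iS_i^*})\le\ln K+\sigma^2$. By the third martingale, the gains under $\mathcal D$ from switching to $S_i^*$ sum to at most $2\epsilon\,\mathrm{OPT}$. Lemma 3.3 and the fourth martingale give (ii). □

**No efficient algorithm does better.** In the reduction of Paccagnan and Gairing [21], players have individual strategy sets. We show that the hardness persists when they share one.

**THEOREM 5.3.** *For every $d\ge1$ and $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $B_{d+1}-\epsilon$ in symmetric games with costs in $\mathcal P_d$, explicitly listed strategies, and $\omega\ge n^{-d}$.*

PROOF. We use gap label cover [12], in the form stated in [11, 21]. An instance is a biregular bipartite graph $(U,U')$ with right degree $h$, together with a map $f_{uv}:\Sigma\to\Sigma'$ for each edge. Given a labeling of $U$, a neighbor $u$ of $v$ with label $\alpha$ *sends* $f_{uv}(\alpha)$ to $v$. For every $h\ge2$ and $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish two cases.

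- YES: under some labeling, each $v$ receives the same symbol from all its neighbors.
- NO: under every labeling, at most a $\delta$ fraction of the $v$ receive equal symbols from two distinct neighbors.

Take $n=|U|$ players with common strategy set $U\times\Sigma$. Each $v\in U'$ gives a random edge with cost $x^d/|U'|$, as follows. Draw a uniformly random map $\rho$ from $\Sigma'$ to the neighbors of $v$. The edge lies in $(u,\alpha)$ when $u$ is a neighbor of $v$ and $\rho(f_{uv}(\alpha))=u$. The game has polynomial size. In the YES case the labeling puts load $1$ on every edge, for total cost $1$.

Now take any profile. Let $N_v$ be the number of players at neighbors of $v$. By regularity, $N_v$ has average $h$. The total cost is the average over $v$ of $\mathbb E\,W_v^{d+1}$, where $W_v$ is the load on the random edge of $v$. By Jensen's inequality, $\mathbb E\,W_v^{d+1}\ge(N_v/h)^{d+1}$. In particular $\mathrm{OPT}\ge1$. No player ever pays more than $n^{d-1}$, so $\omega\ge n^{-d}$ after scaling.

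The function $G(N)=\mathbb E\,\mathrm{Bin}(N,1/h)^{d+1}$ is increasing and convex. Let $\ell$ be the affine function that agrees with it at $h$ and $h+1$, so that $G\ge\ell$ on the nonnegative integers. Choose $N_0\ge h$ with $(N/h)^{d+1}\ge\ell(N)$ for all $N>N_0$.

Call $v$ *hit* if players at two distinct neighbors send it the same symbol. If $v$ is not hit, group the $N_v$ players by the symbol they send. Each group lands on the edge as a whole, independently and with probability $1/h$. So $W_v$ dominates $\mathrm{Bin}(N_v,1/h)$ in convex order. It follows that $\mathbb E\,W_v^{d+1}\ge\ell(N_v)$, except possibly when $v$ is hit and $N_v\le N_0$.

Label each occupied $u$ by copying a random player at $u$. Each exceptional $v$ then receives two equal symbols with probability at least $N_0^{-2}$. In the NO case the exceptional fraction is therefore at most $\delta N_0^2$, and the cost is at least $G(h)-\delta N_0^2\ell(N_0)$. Since $G(h)\to B_{d+1}$, it suffices to take $h$ large and then $\delta$ small. □

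## 6. POLYNOMIAL COST FUNCTIONS

It remains to evaluate $\gamma_d$ and to check the hypothesis of Theorem 4.1.

**THEOREM 6.1.** $\gamma_1=(7+2\sqrt7)/6$.

PROOF. Let $\mu=(\sqrt7-1)/3$ and $s=\mu-\frac12>0$, so that $\mu^2=4s(1+\mu)$. We claim that every affine row satisfies
$$xc(x)\le[\phi(x)-\tilde\phi(y)]+\mu[xc(x)-yc(x+1)]+(\tfrac32+\mu)\,yc(y).$$
Summing over rows and using (N), and (P) at $\theta=0$, then gives $\gamma_1\le\frac32+\mu=(7+2\sqrt7)/6$.

By linearity it suffices to treat $c=1$, where the claim is immediate, and $c=\mathrm{id}$. In the latter case $\phi(x)=(x^2+x)/2$ and $\tilde\phi(y)=y^2/2+y$. With $v=y-1$, the claim reads
$$sx^2-(s+\mu v)x+(1+\mu)v(v+1)\ge0.$$
For $v\in\{-1,0\}$ the left side is at least $sx(x-1)\ge0$. For $v\ge1$ its minimum over real $x$ is $(1+\mu/2)v-s/4>0$.

For the lower bound, take large integers $x,y$ with $x/y\to\rho>1$. Use the rows $((1-t)\,\mathrm{id},1,1)$, $(t\,\mathrm{id},0,1)$ and $(w\,\mathrm{id},x,y)$, where
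$$w=\frac1{x^2-y(x+1)},\qquad t=\frac{w(x-y)(1+y)}2\longrightarrow\frac1{2\rho}.$$
These choices make (N) tight and $g'(0)=0$. For $c=\mathrm{id}$ we have the identity
$$2[\phi(x)-\tilde\phi(y)]=[x^2-y(x+1)]+(x-y)(1+y).$$
Summed over the rows, it shows that (P) is tight at $\theta=0$. By convexity of $g$, (P) holds for all $\theta$. The ratio tends to $2+\frac{\rho-3}{2(\rho^2-\rho+1)}$, which equals $(7+2\sqrt7)/6$ at $\rho=3+\sqrt7$. □

**THEOREM 6.2.** *For every $d\ge2$, $\gamma_d\le A_d<\pi_d$. As $d\to\infty$, $\gamma_d\sim dB_d$ and $\gamma_d\le\mathrm e^{-d+o(d)}\pi_d$.*

PROOF. For $c\in\mathcal P_d$ we have $xc(x)\le(d+1)\phi(x)$. Together with (4) and (P) at $\theta=0$, this gives $\gamma_d\le A_d$.

From now on let $c(x)=x^d$ and $Z\sim\mathrm{Poi}(1)$. Then
$$A_d=(d+1)\tilde\phi(1)=(d+1)\sum_{j\ge1}j^d\Pr(Z\ge j).$$
The quotient $\Pr(Z\ge j)/\Pr(Z=j)$ is at most $\mathrm e-1$ for $j\ge1$, and tends to $1$. Hence $A_d\le(\mathrm e-1)(d+1)B_d$ and $A_d\sim dB_d$. We also use $B_d^{1/d}\sim d/(\mathrm e\ln d)$ [10].

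*Comparison with $\pi_d$.* For $2\le d\le6$, the table in Section 1 lists $A_d$ (rounded up) and the values of $\pi_d$ from [2]. For $d\ge7$, let $k$ be the largest integer with $k^{d+1}\le(k+1)^d$. Then $k\ge4$, $d<(k+2)\ln(k+1)$, and $k\sim d/\ln d$. The row $(c,k,1)$, together with a constant row with $(x,y)=(1,0)$ that makes (N) tight, shows that $\pi_d\ge(k+1)^d$. This already gives $A_d\le\mathrm e^{-d+o(d)}\pi_d$.

The quotient $(1+1/j)^d$ is at least $k$ for $j\le k$, and at most $k+1$ for $j>k$. Therefore $j^d\le(k+1)^{d+j}k^{-k-1}$ for all $j$. Since $\mathbb E(k+1)^Z=\mathrm e^k$, we obtain
$$\frac{A_d}{(k+1)^d}\le(\mathrm e-1)\big(1+(k+2)\ln(k+1)\big)\frac{\mathrm e^k}{k^{k+1}}.$$
The right side is below $0.98$ at $k=4$ and decreases thereafter.

*The lower bound on $\gamma_d$.* Choose a random $x$, supported on two consecutive integers, with $\mathbb E(x+1)^d=A_d$. Then $x\sim d/(\mathrm e\ln d)$, so
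$$\phi(x)\le(x+1)^d\sum_{j\ge1}\mathrm e^{-jd/(x+1)}=d^{-\mathrm e+o(1)}(x+1)^d.$$
Hence $(d+1)\mathbb E\,\phi(x)=o(A_d)$. Take the rows $(c,x,1)$, weighted by their probabilities. Add a row $(wc,N,0)$ with $(d+1)(\mathbb E\,\phi(x)+w\phi(N))=A_d$.

Then (P) is tight at $\theta=0$. It holds for all $\theta$ because $x\ge y$ in every row. Also $C_x\le A_d=\mathbb E(x+1)^d$, which is (N). Finally, $C_y=1$ and $C_x\ge wN^{d+1}$, and as $N\to\infty$ the latter tends to $A_d-(d+1)\mathbb E\,\phi(x)=(1-o(1))A_d$. □

By Theorems 3.4, 4.1, 6.1 and 6.2, the worst-case price of learning in symmetric congestion games with costs in $\mathcal P_d$ is exactly $\gamma_d$, and it is strictly below the pure price of anarchy for every $d\ge1$.
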